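\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Domain-Invariant Learning with Recentered Atoms:\\ The Optimal Dependence on Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a convolutional network can align two domains when only its dictionary atoms depend on the domain. Wang, Cheng, Sapiro and Qiu modeled a domain shift by deformations of size $\eps$ in the filters of an $L$-layer generator, and proved an alignment error of order $\eps L$. We show that a network with no adaptation meets a bound of the same order, and that translating the atoms by a suitable mean displacement does better. Under weaker assumptions, and for all non-expansive activations, the error is of order $\eps\sqrt L$ plus the total change in the 1-norms of the generator's filters. The latter is zero for area-preserving deformations, and a scalar gain removes it for bias-free ReLU generators. We prove lower bounds that match up to absolute constants and hold for every map from target images to features. For multi-channel networks we determine how the rate passes from $\sqrt L$ to $L$ as the mixing between channels weakens.
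\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) trained on one visual domain may give quite different features for the same content seen in another. An economical remedy is to expand the filters over a few dictionary atoms, give each domain its own atoms, and share all expansion coefficients \cite{wang}. It is then natural to ask how much of a domain shift so few parameters can remove, and how much more an unrestricted model could remove.

Wang, Cheng, Sapiro and Qiu \cite{wang} addressed the first question in a generative model. Two $L$-layer CNNs produce a source and a target image from one latent signal $h$. Their filters have radii $r_l=2^{j_l}$ and differ by odd deformations with gradient at most $\eps<1/5$. Theorem 1 of \cite{wang} states that if the same deformations are applied to the atoms of the feature extractor, the source and target features satisfy
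\begin{equation}\label{eq:old}
\|F_t-F_s\|_1\le 4\eps\Big(\sum_{l=1}^L r_l\Big)\|\nabla h\|_1+8\eps L\|h\|_1,
\end{equation}
with no second term for rigid motions. We know of no later improvement of this estimate.

In this paper we determine the optimal form of \eqref{eq:old}. Deforming a filter moves its mass and also reweights it. The mean displacement of the mass can be undone by a translation of atoms. The displacements about that mean, and any reweighting that keeps the total mass, accumulate over the layers like independent errors, although the network is deterministic and nonlinear. What remains cannot be removed in general, because the target generator may have erased the information needed.

The contributions are the following.
\begin{itemize}
\item We replace $\sum_l r_l$ in \eqref{eq:old} by $(\sum_l r_l^2)^{1/2}$, and $8\eps L$ by $2\eps\sqrt L+\mu$, where $\mu\le2\eps L$ is the total change in filter norm. The deformations need not be odd, and every $\eps<1$ is allowed (Theorem~\ref{thm:main}).
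\item We extend the bound to any number of channels, with the atoms shared by all of them, and find its optimal dependence on the mixing between channels (Theorems~\ref{thm:multi} and~\ref{thm:lower}).
\item We prove that no map from target images to features does better in the worst case, up to absolute constants (Theorem~\ref{thm:lower} and Corollary~\ref{cor:region}). The correction used in \cite{wang} can be worse by a factor of order $\sqrt L$.
\end{itemize}

\section{Atom Recentering for Invariant Learning}

We use the continuous model of \cite{wang}, at first with one channel, as in the proof given there. A layer maps a function $x$ on $\R^2$ to $\sigma(x*w+b)$. Layers $-L,\dots,-1$ form the generator, and layers $1,\dots,L$ form the feature net. The source parameters $w_s^{(l)},b_s^{(l)}$ take $h$ to an image $X_s$ and then to features $F_s$. The target parameters, with the same activations, take $h$ to $X_t$ and $F_t$. For a displacement field $\tau$ we write
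\[
\rho=\mathrm{Id}-\tau,\qquad D_\tau w=w\circ\rho .
\]
The target generator has filters $w_t^{(-l)}=D_{\tau_l}w_s^{(-l)}$, and the task is to choose the target feature net. The \emph{unadapted net} keeps $w_t^{(l)}=w_s^{(l)}$ and $b_t^{(l)}=b_s^{(l)}$. The \emph{same-transform rule} of \cite{wang} takes $w_t^{(l)}=D_{\tau_l}w_s^{(l)}$. We denote the closed unit disk by $\BB$.

\subsection{A Pedagogical Example}\label{sec:example}

Let $\kappa$ be a narrow, smooth, radial probability density, and put $p_l=r_le_1/2$. Take $w_s^{(\pm l)}=\kappa(\cdot-p_l)$, ReLU activations, zero biases and $h\ge0$. Let each $\rho_l^{-1}$ be the rotation $O_\alpha$ through the angle $\alpha$, where $2\sin(\alpha/2)=\eps$. Rotating one of these filters just translates it. Hence, with
\[
d=(O_\alpha-I)\sum_lp_l,\qquad |d|=\frac\eps2\sum_lr_l,
\]
the unadapted net gives $F_t=F_s(\cdot-d)$, and the same-transform rule gives $F_t=F_s(\cdot-2d)$.

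To measure these errors, take $h=\chi(u'/T)\chi(u''/T^2)$, where $\chi\ge0$ is a smooth bump and $u',u''$ are the coordinates along and across $d$. As $T\to\infty$, the 1-norm of $\partial_{u'}h$ has order $T^2$, while those of $\partial_{u''}h$ and $\nabla^2h$ are $O(T)$. By Taylor's formula, $\|F_t-F_s\|_1/\|\nabla h\|_1$ tends to $\frac\eps2\sum_lr_l$ for the unadapted net and to $\eps\sum_lr_l$ for the same-transform rule. That rule can therefore double the error, and a better rate requires a different correction.

\subsection{Recentered Branching}

The transform $D_{\tau_l}$ carries the filter value at $z$ to the point $z+\Delta_l(z)$, where $\Delta_l=\rho_l^{-1}-\mathrm{Id}$. We average this displacement against the absolute value of the generator's filter, which we assume is not zero, to obtain the \emph{drift}
\begin{equation}\label{eq:drift}
d_l=\frac1{\|w_s^{(-l)}\|_1}\int\Delta_l(z)\,|w_s^{(-l)}(z)|\,dz .
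\end{equation}
If $w_s^{(l)}=\sum_ia_i\psi_{i,s}$ is the expansion of a feature filter over atoms, we set $\psi_{i,t}=\psi_{i,s}(\cdot+d_l)$ and keep the coefficients and the bias. This gives the \emph{recentering rule}
\begin{equation}\label{eq:rule}
w_t^{(l)}(u)=w_s^{(l)}(u+d_l),\qquad b_t^{(l)}=b_s^{(l)} .
\end{equation}
It is a spatial transform of atoms in the sense of \cite{wang}, with a constant displacement field. In the example above it gives $F_t=F_s$.

\paragraph{Cost of the Correction.}
Recentering changes no filter norm. Since all layers commute with translations, its effect depends only on the vector $\sum_ld_l$, so it needs two parameters per domain. Unlike the same-transform rule, it depends on the generator's filters as well as on their deformations.

\section{Provable Invariance with Recentered Atoms}

This section bounds the error of \eqref{eq:rule}, first for one channel and then for many. The proofs are in Appendix~\ref{app:upper}.

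\paragraph{Invariance with One Channel.}
We work under three assumptions.
\begin{itemize}
\item[(A1)] Every activation is 1-Lipschitz. Activations may vary between layers.
\item[(A2)] We have $w_t^{(-l)}=D_{\tau_l}w_s^{(-l)}$, where $\tau_l$ is $\eps$-Lipschitz and $\eps<1$. As in \cite{wang}, the target generator's biases preserve the baseline: on the input $h=0$, each of its pre-activations equals that of the source generator.
\item[(A3)] The filters $w_s^{(-l)}$, $w_t^{(-l)}$ and $w_s^{(l)}$ have 1-norm at most one, and $w_s^{(-l)}$ is supported in $r_l\BB$.
\end{itemize}
The hypotheses of \cite{wang} add that $\eps<1/5$, that each $\tau_l$ is odd and differentiable, that $w_s^{(l)}$ is supported in $r_l\BB$, and that $D_{\tau_l}w_s^{(l)}$ also obeys the norm bound. When these hold too, we call the model \emph{standard}. Put
\[
\beps=\frac{\eps}{1-\eps},\qquad
R=\Big(\sum_{l=1}^Lr_l^2\Big)^{1/2},\qquad
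\mu=\sum_{l=1}^L\Big|\,\|w_t^{(-l)}\|_1-\|w_s^{(-l)}\|_1\Big| .
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then $\mu\le2\eps L$, and for every $h\in W^{1,1}(\R^2)$ the recentering rule gives
\begin{equation}\label{eq:main}
\|F_t-F_s\|_1\le\beps R\,\|\nabla h\|_1+\big(2\eps\sqrt L+\mu\big)\|h\|_1 .
\end{equation}
If every $\rho_l$ preserves area, the whole second term can be omitted. If the generator is a ReLU network with zero biases, $\mu$ can be omitted after multiplying the target atoms of the first feature layer by $G=\prod_l\|w_s^{(-l)}\|_1/\|w_t^{(-l)}\|_1$.
\end{theorem}

On every standard model, \eqref{eq:main} is at most half of \eqref{eq:old}. For comparable radii, the first term improves by a factor of order $\sqrt L$. The second term improves by such a factor, whatever the radii, when the filters keep their norms or the generator is a bias-free ReLU network.

The same proof shows when the rule of \cite{wang} achieves the better rate. Define $d_l'$ and $\mu'$ like $d_l$ and $\mu$, using the feature filters $w_s^{(l)}\neq0$ and $D_{\tau_l}w_s^{(l)}$.

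\begin{corollary}\label{cor:same}
In a standard model, the same-transform rule with baseline-preserving feature biases gives
\[
\|F_t-F_s\|_1\le\Big(\Big|\sum_l(d_l+d_l')\Big|+\sqrt2\,\beps R\Big)\|\nabla h\|_1+\big(2\eps\sqrt{2L}+\mu+\mu'\big)\|h\|_1 .
\]
The sum of the drifts is zero if $|w_s^{(l)}(u)|=|w_s^{(-l)}(-u)|$ for all $l$ and $u$, for example if the feature net uses the adjoints of the generator's convolutions.
\end{corollary}

\paragraph{Invariance with Many Channels.}
Let $w^{cc'}$ be the filter from input channel $c$ to output channel $c'$. One transform $D_{\tau_l}$ acts on all filters of layer $-l$. Norms of signals are summed over channels. With $M_c(w)=\sum_{c'}\|w^{cc'}\|_1$, the norm bound in (A3) now means $\max_cM_c(w)\le1$, and
\[
\mu=\sum_l\max_c\big|M_c(w_t^{(-l)})-M_c(w_s^{(-l)})\big| .
\]
Different channels can drift in different directions, whereas a translation of atoms moves them all together. The error therefore depends on how fast the channels mix.
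\begin{itemize}
\item[(A4)] For each $l$ there is a row-stochastic matrix $Q_l$ with $\|(w_s^{(-l)})^{cc'}\|_1\le Q_l(c,c')$, any two rows of which are within total variation distance $\theta\in[0,1]$.
\end{itemize}
Under (A3) this always holds with $\theta=1$. It holds with $\theta=0$ if each filter norm is at most the reciprocal of the number of output channels. With $0^0=1$, set
\[
R_\theta=\Big(\sum_{k,l=1}^L\theta^{|k-l|}r_kr_l\Big)^{1/2}.
\]
Then $R_0=R$ and $R_1=\sum_lr_l$, and $R_\theta^2\le\frac{1+\theta}{1-\theta}R^2$ for $\theta<1$.

\begin{theorem}\label{thm:multi}
Assume (A1)--(A4), with any finite numbers of channels. Then $\mu\le 2\eps L$, and there are vectors $d_l$, depending only on the generators, for which \eqref{eq:rule} gives
\[
\|F_t-F_s\|_1\le3\beps R_\theta\|\nabla h\|_1+\big(2\eps\sqrt L+\mu\big)\|h\|_1
\]
for all $h\in W^{1,1}$. The second term can be omitted if every $\rho_l$ preserves area.
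\end{theorem}

\section{Lower Bounds and Comparisons}

We now compare recentering with all other ways of processing the target image. A \emph{model} consists of the two generators and the source feature net. A pair $A,B\ge0$ is \emph{attainable} for the model if some map $\mathcal T$ satisfies
\begin{equation}\label{eq:attain}
\|\mathcal T(X_t)-F_s\|_1\le A\|\nabla h\|_1+B\|h\|_1\qquad\text{for all }h\in C_c^\infty(\R^2).
\end{equation}
The map may depend on the whole model, and need not be a network or even continuous. A constant map attains $(0,1)$, so the case of interest is that of small $B$.

\begin{theorem}\label{thm:lower}
Let $0<\eps<1/5$, $L\ge1$ and $r_1,\dots,r_L>0$. For each item below there is a standard one-channel model, with smooth filters and deformations, in which every attainable pair obeys the stated inequality.
\begin{itemize}
\item[(a)] A ReLU model deformed by rotations, with
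\[
\frac{2A}{\eps R}+B\ge\frac1{10}.
\]
For each $\theta\in[0,1]$ the same holds with $R_\theta$ in place of $R$, in a model that has two channels in each hidden generator layer and satisfies (A4).
\item[(b)] A ReLU model deformed by dilations, with $\mu\ge\frac32\eps L$ and $B\ge1-e^{-\mu}$.
\item[(c)] A ReLU model with $\mu=0$ and $B\ge\eps/4$.
\item[(d)] Provided that all $r_l=r$ and $L_0\le L\le1/(2\eps)$, where $L_0$ is an absolute constant, a model with $\mu=0$ and
\[
\frac Ar+\sqrt L\,B\ge\frac{\eps L}{160}.
\]
\end{itemize}
\end{theorem}

Parts (a), (b) and (d) account for the terms $\beps R$, $\mu$ and $\eps\sqrt L$ of \eqref{eq:main}, respectively. Part (d) leaves room to lower $B$ below $\eps\sqrt L$ at the price of making $A$ linear in $L$. This is possible, and it needs no adaptation.

\begin{proposition}\label{prop:none}
In a standard one-channel model, the unadapted net satisfies
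\[
\|F_t-F_s\|_1\le7\eps\Big(\sum_lr_l\Big)\|\nabla h\|_1+(3\eps+\mu)\|h\|_1 .
\]
\end{proposition}

In particular, a bound of the order \eqref{eq:old} does not by itself show a benefit from adapting atoms. Combining the results, we can describe all attainable pairs with small $B$.

\begin{corollary}\label{cor:region}
Fix $0<\eps<1/5$, $L$ and the radii, and consider pairs with $B\le1/20$.
\begin{itemize}
\item[(i)] For $(A,B)$ to be attainable in all standard one-channel models, it is sufficient that $A\ge\frac54\eps R$ and $B\ge4\eps L$. It is necessary that $A\ge\frac1{40}\eps R$ and $B\ge\eps L$.
\item[(ii)] Let all $r_l=r$ and $L_0\le L\le1/(2\eps)$. Up to absolute constant factors, $(A,B)$ is attainable in all such models with $\mu=0$ if and only if it is coordinatewise at least one of
\[
(\eps r\sqrt L,\ \eps\sqrt L)\qquad\text{and}\qquad(\eps rL,\ \eps).
\]
\end{itemize}
\end{corollary}

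The proofs are in Appendices~\ref{app:lower} and~\ref{app:none}. Table~\ref{tab:rates} summarizes the case of rotations.

\begin{table}[h]
\centering
\caption{Worst-case order of $\|F_t-F_s\|_1/\|\nabla h\|_1$ for rotations, one channel and equal radii.}
\label{tab:rates}
\begin{tabular}{lcl}
\toprule
Target feature map & Order & Justification\\
\midrule
Unadapted net & $\eps rL$ & Section~\ref{sec:example}, Lemma~\ref{lem:chain}\\
Same-transform rule \cite{wang} & $\eps rL$ & Section~\ref{sec:example}, \eqref{eq:old}\\
Recentering & $\eps r\sqrt L$ & Theorems~\ref{thm:main} and~\ref{thm:lower}(a)\\
Best unrestricted map & $\eps r\sqrt L$ & Theorems~\ref{thm:main} and~\ref{thm:lower}(a)\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The closest work is \cite{wang}. We take from it the model, the subtraction of the baseline, and the change of variables that separates a displacement from its Jacobian. Its proof adds up one error for each pair of layers, which produces the linear dependence on depth. Filter decomposition was studied earlier in \cite{dcf}, and tuning atoms alone was later applied to large models in \cite{chen}. Another line of work bounds the response of a fixed network to deformations of its input \cite{mallat,wiatowski,bietti,getter}. Here it is the filters that are deformed, and the network may respond by changing its own.

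Two existing ideas lie behind our upper bounds. Luo et al.\ \cite{luo} related stacked convolutions to a random walk to explain the square-root growth of effective receptive fields. Barron and Klusowski \cite{barron} unrolled a ReLU network into a tree and read its path weights as a Markov chain. Lemma~\ref{lem:transport} uses such a chain to compare two networks. Also in the path framework, Gonon et al.\ \cite{gonon} bounded the difference between two ReLU networks with equal parameter signs by the $\ell^1$ distance between their path weights. This is the nearest result to Lemma~\ref{lem:reweight}. That framework rests on positive homogeneity, which (A1) does not provide.

Lemma~\ref{lem:reweight} is a version, for nonlinear networks, of Le Cam's bound on the total variation distance between product measures through their Hellinger affinity \cite[Section 2.4]{tsybakov}. The seminorm in its proof is the expression in Helstrom's formula for distinguishing two pure states \cite{helstrom}. What makes it useful here is that activations cannot increase it. Assumption (A4) uses Dobrushin's ergodic coefficient \cite{dobrushin}. The lower bounds follow the usual two-point argument, in which two inputs give the same observation.

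\section{Conclusion}

In the generative model of \cite{wang}, translating the atoms gives an alignment error of order $\eps\sqrt L$ plus the change in filter norms, and no processing of the target image improves this guarantee by more than a constant factor in both of its terms. With many channels, the displacement term is governed by their rate of mixing. These are worst-case statements for a continuous model without subsampling, and richer changes of atoms may do better on a particular generator. The example in Theorem~\ref{thm:lower}(d) uses one non-monotone activation. We have not determined whether the term $\eps\sqrt L\|h\|_1$ is necessary when all activations are ReLU.

\section{Broader Impact}

This work is theoretical. Its lower bounds show that a small domain shift can destroy information that no later adaptation restores, which should be kept in mind when invariance guarantees are used to justify deploying a model in a new domain.

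\begin{thebibliography}{99}
\bibitem{barron} A.~R. Barron and J.~M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.
\bibitem{bietti} A.~Bietti and J.~Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. \emph{Journal of Machine Learning Research}, 20, 2019.
\bibitem{chen} W.~Chen, Z.~Miao, and Q.~Qiu. Large convolutional model tuning via filter subspace. arXiv:2403.00269, 2024.
\bibitem{dobrushin} R.~L. Dobrushin. Central limit theorem for nonstationary Markov chains I. \emph{Theory of Probability and Its Applications}, 1, 1956.
\bibitem{getter} M.~Getter and S.~I. Trapasso. The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds. arXiv:2607.21578, 2026.
\bibitem{gonon} A.~Gonon, N.~Brisebarre, E.~Riccietti, and R.~Gribonval. A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations. In \emph{International Conference on Machine Learning}, 2025. arXiv:2405.15006.
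\bibitem{helstrom} C.~W. Helstrom. \emph{Quantum Detection and Estimation Theory}. Academic Press, 1976.
\bibitem{luo} W.~Luo, Y.~Li, R.~Urtasun, and R.~Zemel. Understanding the effective receptive field in deep convolutional neural networks. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{mallat} S.~Mallat. Group invariant scattering. \emph{Communications on Pure and Applied Mathematics}, 65, 2012.
\bibitem{dcf} Q.~Qiu, X.~Cheng, R.~Calderbank, and G.~Sapiro. DCFNet: Deep neural network with decomposed convolutional filters. In \emph{International Conference on Machine Learning}, 2018.
\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wang} Z.~Wang, X.~Cheng, G.~Sapiro, and Q.~Qiu. A dictionary approach to domain-invariant learning in deep networks. In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:1909.11285.
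\bibitem{wiatowski} T.~Wiatowski and H.~B\"olcskei. A mathematical theory of deep convolutional neural networks for feature extraction. \emph{IEEE Transactions on Information Theory}, 64, 2018.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Correction of a Sequence of Filter Transforms}\label{app:upper}

We first remove the biases. On zero input, each pre-activation is a constant $b_0$, which by (A2) is the same in both domains. Subtracting the zero-input signal in each layer replaces $\sigma$ by $\phi(t)=\sigma(t+b_0)-\sigma(b_0)$ and the bias by zero. Differences between the two domains, with or without a translation, are unchanged. It therefore suffices to study \emph{chains}
\[
x_0=h,\qquad x_k^{c'}=\phi_k^{c'}\Big(\sum_cx_{k-1}^c*f_k^{cc'}\Big),\qquad k=1,\dots,N,
\]
where each $\phi_k^{c'}$ is 1-Lipschitz and vanishes at zero, and $M_c(f_k)\le1$. We compare such a chain with a second one, $y_k$, that has the same input and activations and has filters $g_k$ with $M_c(g_k)\le1$. Young's inequality gives $\|y_k\|_1\le\|h\|_1$. Put $\mu_k=\max_c|M_c(g_k)-M_c(f_k)|$.

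In a chain, layers are numbered in the order in which they act, and $f_k$ is supported in $r_k\BB$. This reverses the numbering of the generator, which does not affect $R$, $R_\theta$ or $\mu$.

\subsection{Displacing the Filters}

For each $k$ and $c$, let $\nu_k(c;\cdot)$ be a probability measure on pairs $(c',z)$ with $z\in r_k\BB$, such that
\begin{equation}\label{eq:dom}
\nu_k(c;c',dz)\ge|f_k^{cc'}(z)|\,dz .
\end{equation}
Starting from $C_0=c$, draw $(C_k,Z_k)$ from $\nu_k(C_{k-1};\cdot)$ for $k=1,\dots,N$. We write $\E_c$ for the expectation. For continuous maps $\Delta_k:\R^2\to\R^2$ and $v\in\R^2$, define
\[
S=\sum_{k=1}^N\Delta_k(Z_k),\qquad \Lambda(v)=\max_c\sup_{|e|=1}\E_c|e\cdot(S-v)| .
\]

\begin{lemma}\label{lem:transport}
Suppose that $(x*g_k^{cc'})(u)=\int x(u-z-\Delta_k(z))f_k^{cc'}(z)\,dz$ for all $k,c,c'$ and $x\in L^1$. Then for every $v\in\R^2$,
\[
\|y_N(\cdot+v)-x_N\|_1\le\Lambda(v)\|\nabla h\|_1 .
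\]
\end{lemma}

\begin{proof}
Let $\mathcal E_k^c(v)=\|y_k^c(\cdot+v)-x_k^c\|_1$. As the activations are 1-Lipschitz,
\[
|y_k^{c'}(u+v)-x_k^{c'}(u)|\le\sum_c\int\big|y_{k-1}^c(u-z+v-\Delta_k(z))-x_{k-1}^c(u-z)\big|\,|f_k^{cc'}(z)|\,dz .
\]
Integrating in $u$ and using \eqref{eq:dom}, we get
\[
\mathcal E_k^{c'}(v)\le\sum_c\int\mathcal E_{k-1}^c(v-\Delta_k(z))\,\nu_k(c;c',dz).
\]
This holds for every $v$, so it can be iterated down to $k=0$. Summing over the last channel gives
\[
\|y_N(\cdot+v)-x_N\|_1\le\sum_c\E_c\|h^c(\cdot+v-S)-h^c\|_1\le\sum_c\int\E_c|(v-S)\cdot\nabla h^c(u)|\,du .
\]
The last integrand is at most $\Lambda(v)|\nabla h^c(u)|$.
\end{proof}

\subsection{Reweighting the Filters}

A change of weights cannot be moved through the activations in the same way. Instead we measure the pair of signals in a seminorm that varies with the layer. For $\beta\in[0,1]$ and $x,y\in\R$, let
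\begin{equation}\label{eq:Phi}
\Phi_\beta(x,y)=\sqrt{(|x|+|y|)^2-4\beta^2(xy)_+}=\sqrt{(x-y)^2+4(1-\beta^2)(xy)_+}.
\end{equation}
Note that $\Phi_1(x,y)=|x-y|$, $\Phi_\beta(x,x)=2\sqrt{1-\beta^2}\,|x|$ and $\Phi_\beta(0,y)=|y|$.

\begin{lemma}\label{lem:reweight}
Let $\gamma\in[0,1]$. Suppose that $f_k^{cc'}g_k^{cc'}\ge0$ pointwise, and that for all $k$ and $c$,
\begin{equation}\label{eq:aff}
\sum_{c'}\int\sqrt{f_k^{cc'}g_k^{cc'}}\ge\gamma\sqrt{M_c(f_k)M_c(g_k)} .
\end{equation}
Then $\|y_N-x_N\|_1\le\big(2\sqrt{1-\gamma^{2N}}+\sum_k\mu_k\big)\|h\|_1$.
\end{lemma}

\begin{proof}
We need three properties of $\Phi_\beta$.

\emph{Fact 1. $\Phi_\beta$ is a seminorm on $\R^2$.} We have
\[
\beta^2(x-y)^2+(1-\beta^2)(x+y)^2=(x-y)^2+4(1-\beta^2)xy .
\]
The square root of the left side is a seminorm, and $\Phi_\beta$ is the maximum of it and $|x-y|$.

\emph{Fact 2. If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then $\Phi_\beta(\phi(x),\phi(y))\le\Phi_\beta(x,y)$.} For $xy\ge0$, use the second form in \eqref{eq:Phi} with $|\phi(x)-\phi(y)|\le|x-y|$ and $|\phi(x)\phi(y)|\le xy$. For $xy<0$, the first form gives
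\[
\Phi_\beta(\phi(x),\phi(y))\le|\phi(x)|+|\phi(y)|\le|x|+|y|=\Phi_\beta(x,y).
\]

\emph{Fact 3. Let $p,q\ge0$ be functions on a measure space with finite integrals $\bar p,\bar q$, and suppose $\int\sqrt{pq}\ge\gamma\sqrt{\bar p\bar q}$. Then for all real $x,y$,}
\[
\int\Phi_\beta(px,qy)\le\Phi_{\beta\gamma}(\bar px,\bar qy).
\]
Put $U=p|x|+q|y|$ and $V=2\beta\sqrt{pq(xy)_+}$, so that $0\le V\le U$. The integrand is $\sqrt{U-V}\sqrt{U+V}$. By Cauchy--Schwarz, the square of the integral is at most
\[
\Big(\int U\Big)^2-\Big(\int V\Big)^2\le(\bar p|x|+\bar q|y|)^2-4\beta^2\gamma^2\bar p\bar q\,(xy)_+ ,
\]
which proves Fact 3.

Now let $I_k(\beta)=\sum_c\int\Phi_\beta(x_k^c(u),y_k^c(u))\,du$. By Fact 2, and then the triangle inequality for integrals,
\[
\Phi_\beta\big(x_k^{c'}(u),y_k^{c'}(u)\big)\le\sum_c\int\Phi_\beta\big(|f_k^{cc'}(z)|\,x_{k-1}^c(u-z),\ |g_k^{cc'}(z)|\,y_{k-1}^c(u-z)\big)\,dz .
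\]
Here we could insert absolute values because the two filters have a common sign and $\Phi_\beta(-x,-y)=\Phi_\beta(x,y)$. Integrate in $u$, translate $u$ by $z$, and sum over $c'$. Fact 3, applied on the space of pairs $(c',z)$ for fixed $c$ and $u$, yields
\[
I_k(\beta)\le\sum_c\int\Phi_{\beta\gamma}\big(M_c(f_k)\,x_{k-1}^c(u),\ M_c(g_k)\,y_{k-1}^c(u)\big)\,du .
\]
For $M,M'\in[0,1]$, the identity $(Mx,M'y)=M(x,y)+(0,(M'-M)y)$ and Fact 1 give
\[
\Phi_{\beta\gamma}(Mx,M'y)\le\Phi_{\beta\gamma}(x,y)+|M'-M|\,|y| .
\]
Hence $I_k(\beta)\le I_{k-1}(\beta\gamma)+\mu_k\|h\|_1$. Iterating from $\beta=1$, we obtain
\[
\|y_N-x_N\|_1=I_N(1)\le I_0(\gamma^N)+\sum_k\mu_k\|h\|_1 .
\]
Finally, $I_0(\gamma^N)=2\sqrt{1-\gamma^{2N}}\|h\|_1$, since $x_0=y_0=h$.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{lemma}\label{lem:chain}
Suppose that $g_k=D_{\tau_k}f_k$, where $\tau_k$ is $\eps$-Lipschitz and $\eps<1$. Put $\Delta_k=\rho_k^{-1}-\mathrm{Id}$. Then $\Delta_k$ is $\beps$-Lipschitz, $\mu_k\le2\eps$, and for every $v\in\R^2$,
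\[
\|y_N(\cdot+v)-x_N\|_1\le\Lambda(v)\|\nabla h\|_1+\Big(2\eps\sqrt N+\sum_k\mu_k\Big)\|h\|_1 .
\]
The second term can be omitted if all $\rho_k$ preserve area. With one channel, if each $g_k$ is rescaled by a positive constant to have the norm of $f_k$, the inequality holds for the rescaled chain without $\sum_k\mu_k$.
\end{lemma}

\begin{proof}
By the contraction principle, $\rho_k$ is a bijection, and its inverse is $(1-\eps)^{-1}$-Lipschitz. So $\Delta_k=\tau_k\circ\rho_k^{-1}$ is $\beps$-Lipschitz. Almost everywhere, both singular values of $\nabla\rho_k$ lie in $[1-\eps,1+\eps]$. Thus $J_k=|\det\nabla\rho_k|$ satisfies
\begin{equation}\label{eq:J}
|\sqrt{J_k}-1|\le\eps .
\end{equation}
Let $\tilde x_k$ be the chain with filters $\tilde f_k=J_kg_k$. The change of variables formula gives $M_c(\tilde f_k)=M_c(f_k)$ and
\[
(x*\tilde f_k^{cc'})(u)=\int x(u-\rho_k^{-1}(z))f_k^{cc'}(z)\,dz .
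\]
Lemma~\ref{lem:transport} therefore gives $\|\tilde x_N(\cdot+v)-x_N\|_1\le\Lambda(v)\|\nabla h\|_1$. If all $\rho_k$ preserve area, then $\tilde x_N=y_N$.

In general we compare $\tilde x_N$ with $y_N$. Squaring \eqref{eq:J} gives $2\sqrt{J_k}\ge J_k+1-\eps^2$. Multiply by $|g_k^{cc'}|$, integrate, and sum over $c'$. As in the usual proof of Kantorovich's inequality, we find
\[
2\sum_{c'}\int\sqrt{\tilde f_k^{cc'}g_k^{cc'}}\ge M_c(\tilde f_k)+(1-\eps^2)M_c(g_k)\ge2\sqrt{(1-\eps^2)M_c(\tilde f_k)M_c(g_k)} .
\]
So Lemma~\ref{lem:reweight} applies with $\gamma^2=1-\eps^2$. Since $1-(1-\eps^2)^N\le N\eps^2$, it gives
\[
\|y_N-\tilde x_N\|_1\le\Big(2\eps\sqrt N+\sum_k\mu_k\Big)\|h\|_1 .
\]
The triangle inequality proves the main assertion. Condition \eqref{eq:aff} is unchanged when $g_k$ is multiplied by a positive constant, which proves the assertion about rescaling.

Lastly, \eqref{eq:J} gives $(1-\eps)^2M_c(g_k)\le M_c(f_k)\le(1+\eps)^2M_c(g_k)$. The smaller of the two masses is thus at least $1-2\eps$ times the larger, and the larger is at most one. Hence $\mu_k\le2\eps$.
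\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $d=\sum_ld_l$. Layers commute with translations, so under \eqref{eq:rule} the function $F_t$ is the output of the source feature net on the input $X_t(\cdot+d)$. That net does not expand $L^1$ distances, by (A1), (A3) and Young's inequality. Hence
\begin{equation}\label{eq:reduce}
\|F_t-F_s\|_1\le\|X_t(\cdot+d)-X_s\|_1 .
\end{equation}
Apply Lemma~\ref{lem:chain} to the two generators with $\nu_k(dz)=|f_k(z)|\,dz/\|f_k\|_1$, which satisfies \eqref{eq:dom}. The $Z_k$ are independent, and $\E S=d$ by \eqref{eq:drift}. For a unit vector $e$,
\[
\Var(e\cdot S)=\sum_k\Var\big(e\cdot\Delta_k(Z_k)\big)\le\sum_k\E|\Delta_k(Z_k)-\Delta_k(0)|^2\le\beps^2R^2 .
\]
Thus $\Lambda(d)\le\beps R$. This proves \eqref{eq:main}, the bound on $\mu$, and the area-preserving case.

For a bias-free ReLU generator, positive homogeneity shows that $GX_t$ is the output of the target generator after each filter is rescaled to the norm of its source filter. Multiplying the first feature layer's atoms by $G$ replaces $X_t$ by $GX_t$ in \eqref{eq:reduce}. The last assertion of Lemma~\ref{lem:chain} completes the proof.
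\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:same}]
Apply Lemma~\ref{lem:chain} to all $2L$ layers, with $v=0$ and the same choice of $\nu_k$. Now $\E S=\sum_l(d_l+d_l')$ and $\Var(e\cdot S)\le2\beps^2R^2$, so $\Lambda(0)\le|\E S|+\sqrt2\,\beps R$. Since $\tau_l$ is odd, so is $\Delta_l$. The substitution $z\mapsto-z$ in \eqref{eq:drift} then gives $d_l'=-d_l$ under the stated symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Take
\[
\nu_k(c;c',dz)=|f_k^{cc'}(z)|\,dz+\big(Q_k(c,c')-\|f_k^{cc'}\|_1\big)\delta_0(dz).
\]
Then $(C_k)$ is a Markov chain with transition matrices $Q_k$. Fix an input channel $c_*$, and take as drifts the vectors $\E_{c_*}\Delta_k(Z_k)$. Their sum is $d=\E_{c_*}S$. By \eqref{eq:reduce}, which holds with any number of channels, and Lemma~\ref{lem:chain}, it suffices to show that $\Lambda(d)\le3\beps R_\theta$.

Fix a unit vector $e$ and put $\xi_l=e\cdot(\Delta_l(Z_l)-\Delta_l(0))$, so that $|\xi_l|\le\beps r_l$. Let $H_{l-1,l}(c)$ be the mean of $\xi_l$ under $\nu_l(c;\cdot)$, and for $0\le k<l-1$ let $H_{k,l}=Q_{k+1}\cdots Q_{l-1}H_{l-1,l}$. Then $H_{k,l}(C_k)$ is the conditional mean of $\xi_l$ given the first $k$ steps. Write $\osc=\max-\min$. By (A4), each $Q_j$ multiplies the oscillation of a function by at most $\theta$. Therefore
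\begin{equation}\label{eq:osc}
\osc H_{k,l}\le2\beps r_l\,\theta^{l-k-1}.
\end{equation}
A standard deviation is at most half the oscillation. So for $1\le k<l$ and any starting channel,
\[
|\Cov(\xi_k,\xi_l)|=|\Cov(\xi_k,H_{k,l}(C_k))|\le\beps^2r_kr_l\,\theta^{l-k-1}.
\]
It follows that
\[
\Var(e\cdot S)\le\beps^2\sum_{k,l}\theta^{(|k-l|-1)_+}r_kr_l\le4\beps^2R_\theta^2 .
\]
For $\theta\ge1/4$ the last inequality holds term by term. For $\theta<1/4$, use $2r_kr_l\le r_k^2+r_l^2$ to bound the double sum by $(1+\frac2{1-\theta})R^2\le4R_\theta^2$.

Next, \eqref{eq:osc} with $k=0$ gives
\[
|e\cdot(\E_cS-d)|\le2\beps\sum_l\theta^{l-1}r_l\le2\beps R_\theta,
\]
where the second step follows on squaring, because $k+l-2\ge|k-l|$. Adding the variance and the squared bias, we get $\Lambda(d)\le\sqrt8\,\beps R_\theta\le3\beps R_\theta$.
\end{proof}

\section{Domain Shifts That Cannot Be Corrected}\label{app:lower}

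Let $\kappa$ be a smooth radial probability density supported in $\eta\BB$, where $\eta>0$ is small, and let $p_l=r_le_1/2$. In every example the feature net has filters $\kappa(\cdot-p_l)$, zero biases and ReLU activations. It preserves the 1-norm of non-negative inputs. Unless stated otherwise, the generators use ReLU, and their biases vanish except for a common negative bias in the last layer. So the baseline condition holds, and $h=0$ gives $X_t=F_s=0$.

Taking $h=0$ in \eqref{eq:attain} shows that $\mathcal T(0)=0$. Consequently, every attainable pair satisfies
\begin{equation}\label{eq:twopoint}
A\|\nabla h\|_1+B\|h\|_1\ge\|X_s\|_1\qquad\text{whenever $h\in C_c^\infty$ gives }X_t=0 .
\end{equation}
We use smooth cutoffs $0\le\chi_T\le1$ that equal one on $[-T,T]^2$, vanish outside $[-T-\sqrt T,T+\sqrt T]^2$, and satisfy $\|\nabla\chi_T\|_\infty=O(T^{-1/2})$. As $T\to\infty$, we have $\|\chi_T\|_1\sim4T^2$ and $\|\nabla\chi_T\|_1=o(T^2)$.

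\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let every $\rho_l^{-1}$ be the rotation $O_\alpha$ with $2\sin(\alpha/2)=\eps$ and $0<\alpha<\pi/2$. Then $\tau_l$ is odd and $\eps$-Lipschitz, and $\sin\alpha\ge0.99\,\eps$. Label the hidden channels by $\pm1$, and give layer $-l$ the filters
\[
w^{cc'}=\tfrac12(1+\theta cc')\,\kappa(\cdot-c'p_l).
\]
The first layer has a single input channel, labeled $c=0$. In the last layer we add the filters for $c'=\pm1$, so there is a single output channel. Then (A3) and (A4) hold.

Let $c_1,\dots,c_L$ be uniform signs such that $c_1$ and the products $c_lc_{l+1}$ are independent, each product having mean $\theta$. Put $Y=\frac12\sum_lc_lr_l$, and let $K$ be the $L$-fold convolution power of $\kappa$. Take the last bias to be $-3/2$. For $h\ge0$ the earlier ReLUs act as the identity, so
\[
X_s(u)=\big(\E(h*K)(u-Ye_1)-\tfrac32\big)_+,\qquad
X_t(u)=\big(\E(h*K)(u-YO_\alpha e_1)-\tfrac32\big)_+ .
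\]
For $\theta=0$, the one-channel filters $\frac12(\kappa(\cdot-p_l)+\kappa(\cdot+p_l))$ give the same formulas. It is thus enough to prove the statement with $R_\theta$.

The variable $Y$ is symmetric and $\E Y^2=R_\theta^2/4$. For $i\le j\le k\le l$ we have $\E c_ic_jc_kc_l=\E c_ic_j\,\E c_kc_l$. This is one of the three pairings of the indices, and the other two are non-negative. Hence $\E Y^4\le3(\E Y^2)^2$. Put $\omega=2\sqrt2/(R_\theta\sin\alpha)$, so that $\omega Y\sin\alpha$ has second moment $2$. From $1-x^2/2\le\cos x\le1-x^2/2+x^4/24$ we obtain
\[
0\le\E\cos(\omega Y\sin\alpha)\le\tfrac12 .
\]

Let $H(u)=1+\cos\omega u_2$ and $h=\chi_TH$. Then $H*K=1+k_\eta\cos\omega u_2$, where $|k_\eta|\le1$ and $k_\eta\to1$ as $\eta\to0$. Since $0\le h\le H$, for every $u$ we have
\[
\E(h*K)(u-YO_\alpha e_1)\le1+k_\eta\cos(\omega u_2)\,\E\cos(\omega Y\sin\alpha)\le\tfrac32 .
\]
So $X_t=0$. In contrast, $X_s=(k_\eta\cos\omega u_2-\frac12)_+$ on $[-T,T]^2$, apart from a boundary strip of fixed width. As $\eta\to0$, the mean of this function over a period tends to $(\sqrt3-\pi/3)/(2\pi)>1/10$. Fix $\eta$ so that the mean exceeds $1/10$. Divide \eqref{eq:twopoint} by $4T^2$ and let $T\to\infty$. This gives $\frac{2\omega}\pi A+B\ge\frac1{10}$, and
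\[
\frac{2\omega}{\pi}\le\frac{4\sqrt2}{0.99\,\pi\,\eps R_\theta}<\frac2{\eps R_\theta}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $w_s^{(-l)}=\kappa$ and $\tau_l(u)=-\eps u$. This transform multiplies every 1-norm by $q=(1+\eps)^{-2}$. So the model is standard and $\mu=L(1-q)\ge\frac32\eps L$. Take the last bias to be $-q^L$, and let $h=\chi_T$. Then $X_t=0$, while $X_s=1-q^L$ on $[-T,T]^2$ apart from a strip of fixed width. Letting $T\to\infty$ in \eqref{eq:twopoint} gives $B\ge1-q^L\ge1-e^{-\mu}$.
\end{proof}

The remaining two parts use a deformation that shifts weight between two bumps and keeps the total. Put $\ell=r_1/2$, $p=\ell e_1$ and $\lambda=\eps/2$. Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\ell/3,\infty)$, and satisfies $|x\psi'(x)|\le1$. A slowly decreasing function of $\log x$ will do. The field $\zeta(u)=\psi(|u|)u_1e_1$ is odd and 2-Lipschitz. Let
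\[
\tau_*(u)=\lambda\big(\zeta(u)-\zeta(u-p)-\zeta(u+p)\big),\qquad
w^\pm=\frac{1+\lambda}2\,\kappa(\cdot-p)\pm\frac{1-\lambda}2\,\kappa .
\]
The three terms of $\tau_*$ have disjoint supports, so the odd field $\tau_*$ is $\eps$-Lipschitz. The map $\mathrm{Id}-\tau_*$ fixes $0$ and $p$, and is affine near them with determinants $1-\lambda$ and $1+\lambda$. For small $\eta$, the filter $D_{\tau_*}w^\pm$ therefore consists of a bump of integral $\frac12$ within distance $2\eta$ of $p$ and a bump of integral $\pm\frac12$ within distance $2\eta$ of $0$. In particular $\|D_{\tau_*}w^\pm\|_1=\|w^\pm\|_1=1$. Also $\|D_{\tau_*}(\kappa(\cdot-p))\|_1<1$. So the models below are standard and have $\mu=0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Give the last generator layer the filter $w^-$, the deformation $\tau_*$ and the bias $-\lambda/2$. Give the other layers the filter $\kappa$ and no deformation. For $h=\chi_T$, the input to the last layer has gradient $O(T^{-1/2})$, uniformly in $u$. Since $\int D_{\tau_*}w^-=0$, we get $X_t=0$ for large $T$. Since $\int w^-=\lambda$, we get $X_s=\lambda/2$ on $[-T,T]^2$ apart from a strip of fixed width. Now \eqref{eq:twopoint} gives $B\ge\lambda/2=\eps/4$.
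\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
Put $n=L-1$ and $W=\lceil2\sqrt n\rceil$, and note that $\lambda\le1/(4n)$. Let $\pi_{n,q}$ be the probability mass function of the binomial law with $n$ trials and success probability $(1+q)/2$. Define
\[
P_q(i)=\sum_{j=i-W+1}^i\pi_{n,q}(j),\qquad\mathcal V=\{P_0(i):i\in\mathbb Z\},\qquad\phi(x)=\operatorname{dist}(x,\mathcal V).
\]
The finite set $\mathcal V$ contains zero, so $\phi$ is 1-Lipschitz and $\phi(0)=0$. We claim that, for $L_0$ large enough,
\begin{equation}\label{eq:claim}
\sum_i\phi(P_\lambda(i))>\frac{\eps L}{20}.
\end{equation}

We first deduce (d) from the claim. Give the first $n$ generator layers the filter $w^+$ and the deformation $\tau_*$, and use $\phi$ as the activation of the $n$-th. Let $h=\mathbf 1_{[0,W\ell)^2}*\kappa$. Then $\|h\|_1=W^2\ell^2$ and $\|\nabla h\|_1\le4W\ell$. Let $\Gamma_\eta$ be the set of points within distance $2L\eta$ of the grid $(\ell\mathbb Z\times\R)\cup(\R\times\ell\mathbb Z)$. The source and target pre-activations of the $n$-th layer take values in $[0,1]$. Outside $\Gamma_\eta$ they equal, respectively,
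\[
P_\lambda(\lfloor u_1/\ell\rfloor)\,\mathbf 1_{[0,W\ell)}(u_2)
\qquad\text{and}\qquad
P_0(\lfloor u_1/\ell\rfloor)\,\mathbf 1_{[0,W\ell)}(u_2).
\]
The target output of this layer thus lies between $0$ and $\mathbf 1_{\Gamma_\eta}$.

The last layer is not deformed. Its filter is a smooth probability density $g$ supported in $r\BB$ and independent of $\eta$. Its activation is ReLU, and its bias is $-\|\mathbf 1_{\Gamma_\eta}*g\|_\infty$. Then $X_t=0$. As $\eta\to0$ this bias tends to zero, and all signals stay bounded and supported in a fixed bounded set. Hence
\[
\|X_s\|_1\longrightarrow W\ell^2\sum_i\phi(P_\lambda(i)).
\]
For a small fixed $\eta$, \eqref{eq:twopoint} and \eqref{eq:claim} give $4A/\ell+WB\ge\eps L/20$. As $\ell=r/2$ and $W\le8\sqrt L$, this proves (d). If one activation is wanted for all layers, use the function equal to $x_+$ for $x\le1$, to $2-x$ on $[1,2]$, and to $\phi(x-2)$ for $x\ge2$, with bias $2$ in the $n$-th layer. The signals above do not change.

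\emph{Proof of \eqref{eq:claim}.} By the de Moivre--Laplace local limit theorem,
\[
\sqrt n\,\pi_{n',q}(i)=\sqrt{2/\pi}\,e^{-2(i-n/2)^2/n}+o(1)
\]
as $n\to\infty$, uniformly in $i\in\mathbb Z$, $n'\in\{n-1,n\}$ and $0\le q\le1/n$. Let $\mathcal I$ be the set of integers $i$ with $|i-n/2|\le\sqrt n/2$. For $i\in\mathcal I$ we have $|i-W-n/2|\ge\frac32\sqrt n$. Since $\sqrt{2/\pi}\,(e^{-1/2}-e^{-9/2})>0.47$, for large $n$ we get
\begin{equation}\label{eq:llt}
\frac2{5\sqrt n}\le\pi_{n',q}(i)-\pi_{n',q}(i-W)\le\frac1{\sqrt n},\qquad i\in\mathcal I .
\end{equation}
We also have the identities
\[
P_0(i)-P_0(i-1)=\pi_{n,0}(i)-\pi_{n,0}(i-W),\qquad
\partial_qP_q(i)=-\frac n2\big(\pi_{n-1,q}(i)-\pi_{n-1,q}(i-W)\big).
\]
The first shows that $P_0$ is non-decreasing for $i\le(n+W)/2$. By the symmetry $P_0(n+W-1-i)=P_0(i)$, it takes all its values in that range, which contains $\mathcal I$. So for $i\in\mathcal I$, the numbers $P_0(i-1)<P_0(i)$ are consecutive elements of $\mathcal V$, and by \eqref{eq:llt} they differ by at least $2/(5\sqrt n)$. The second identity and \eqref{eq:llt} give
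\[
\frac{\lambda\sqrt n}5\le P_0(i)-P_\lambda(i)\le\frac{\lambda\sqrt n}2\le\frac1{8\sqrt n}.
\]
Thus $P_0(i)$ is the element of $\mathcal V$ nearest to $P_\lambda(i)$, and $\phi(P_\lambda(i))\ge\eps\sqrt n/10$. As $|\mathcal I|\ge\sqrt n-1$, the sum in \eqref{eq:claim} is at least $\eps(n-\sqrt n)/10$. This exceeds $\eps L/20$ for large $L$.
\end{proof}

\section{The Unadapted Net and the Attainable Pairs}\label{app:none}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
Write the source and target generators as chains $x_k$ and $y_k$. Then
\begin{equation}\label{eq:hybrid}
\|F_t-F_s\|_1\le\|y_L-x_L\|_1\le\sum_k\|y_{k-1}*(f_k-g_k)\|_1 .
\end{equation}
Young's inequality and the chain rule give $\|\nabla y_k\|_1\le\|\nabla h\|_1$. Fix $k$, write $y=y_{k-1}$, and drop the index from $f,g,\rho,\tau$ and $J$. Since $\tau(0)=0$ and $\eps<1/5$, on the support of $g$ we have
\[
|\rho(z)|\le r_k,\qquad|z|\le\tfrac54r_k,\qquad|\tau(z)|\le\tfrac54\eps r_k,\qquad|J-1|\le\tfrac{11}5\eps .
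\]
A change of variables gives
\begin{align*}
y*(f-g)(u)={}&\int\big[y(u-\rho(z))-y(u-z)\big]g(z)\,dz\\
&+\int\big[y(u-\rho(z))-y(u)\big](J(z)-1)g(z)\,dz+y(u)\int(J-1)g .
\end{align*}
The first two terms together have 1-norm at most $(\frac54+\frac{11}5)\eps r_k\|\nabla h\|_1$. For the third, put $m_k=|\int g|$ and choose $\varsigma=\pm1$ with $\varsigma\int g=m_k$. The function $|g|-\varsigma g$ is non-negative and has integral at most $1-m_k$. Also $\int(J-1)|g|=\|f\|_1-\|g\|_1$. Hence
\[
\Big|\int(J-1)g\Big|\le\mu_k+\tfrac{11}5\eps(1-m_k).
\]
Comparing $y*g$ with $y\int g$ shows that $\|y_k\|_1\le m_k\|y_{k-1}\|_1+\frac54r_k\|\nabla h\|_1$. By telescoping,
\[
\sum_k(1-m_k)\|y_{k-1}\|_1\le\|h\|_1+\tfrac54\sum_kr_k\|\nabla h\|_1 .
\]
So \eqref{eq:hybrid} is at most $(\frac54+\frac{11}5+\frac{11}4)\eps\sum_kr_k\|\nabla h\|_1+(\frac{11}5\eps+\mu)\|h\|_1$, which implies the proposition.
\end{proof}

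\begin{proof}[Proof of Corollary~\ref{cor:region}]
Sufficiency in both parts follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:none}. For necessity, Theorem~\ref{thm:lower}(a) and $B\le1/20$ give $A\ge\eps R/40$. This applies to both parts, because rotations have $\mu=0$. For (i), Theorem~\ref{thm:lower}(b) gives
\[
\tfrac32\eps L\le-\log(1-B)\le\tfrac{20}{19}B,
\]
so $B\ge\eps L$. For (ii), Theorem~\ref{thm:lower}(c) gives $B\ge\eps/4$, and Theorem~\ref{thm:lower}(d) gives $A\ge\eps rL/320$ or $B\ge\eps\sqrt L/320$.
\end{proof}

\end{document}
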